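# Exact Intervals of Wald Length for Sample-Split Regression with Inconsistent Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting removes the bias of model-assisted estimators of a population total, but the accompanying confidence interval is justified only when the fitted predictions converge in mean square. This fails for least squares when the auxiliary dimension is proportional to the sample size. We construct an interval that needs no such convergence. Sampled units are deleted at rates tilted by their out-of-fold residuals, and the estimates recomputed along the way satisfy an exact exponential identity. For bounded outcomes under Poisson sampling, the interval has at least nominal coverage for every sample size, population and learner. Suppose also that the largest eigenvalue of the covariance of the predictions across subsamples is small compared with the population size. Then the interval is asymptotically no longer than the Wald interval based on the true design variance, at a level arbitrarily close to the nominal one. This condition covers penalized least squares in proportional dimension. For outcomes of finite precision, any learner can be replaced by one that satisfies it at every population and predicts as well from slightly more data. The construction extends to simple random, stratified and rejective sampling.

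## 1 Introduction

Model-assisted estimators predict the study variable over the whole frame and correct the predicted total with design-weighted residuals. With many auxiliary variables, fitting and correcting on the same outcomes produces bias. Kwon, Yang and Kim (2026) remove this bias by $K$-fold cross-fitting. They show that their sample-split regression (SREG) estimator is equivalent to an oracle difference estimator, provided the out-of-fold predictions converge in mean square to a fixed vector. The general theories of Lu et al. (2025), Fava (2025), An et al. (2026) and Chernozhukov et al. (2026) also assume convergence to a fixed limit.

This assumption excludes the regime that motivates cross-fitting. The main experiment of Kwon, Yang and Kim fits 90 coefficients by least squares to a sample of 300, and when $p/n$ stays positive the estimation error of least squares does not vanish. The folds can then be correlated, and the usual interval can undercover. Asymptotic corrections exist for particular regression procedures (Jiang et al., 2025; Bouhadra and Dagdoug, 2026) and under a locality condition (Fava, 2026). They give no finite-sample guarantee.

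Finite-sample guarantees for arbitrary learners are available by holding out data. They are also available by scoring each unit with a fit to its predecessors, as in Luedtke and van der Laan (2016), and applying a betting inequality (Waudby-Smith and Ramdas, 2024). The variance of such a sequential method depends on the prediction error at all smaller training sizes. This is harmless for a consistent learner, but it is a first-order loss for a learner that is still improving at the full sample size.

This paper shows that the loss can be avoided. The main contributions are:

1. an exact identity for cross-fitted estimators, which yields a finite-sample interval and a bound on its length for every learner (Theorems 1 and 2);
2. asymptotic normality and variance estimation under an eigenvalue condition that is much weaker than consistency (Theorem 3);
3. **the main result**, that under this condition the finite-sample interval attains the Wald length for the true variance of the cross-fitted estimator (Theorem 4);
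4. a proof that the eigenvalue condition, unlike consistency, can always be met without loss of predictive accuracy (Theorem 8).

Several ingredients have precedents. Averaging over sample splits is the Rao–Blackwell method of Sanguiao-Sande and Zhang (2021), and its stabilizing effect is studied by Soloff, Barber and Willett (2024). Our identity is of the type introduced by Jarzynski (1997) and Neal (2001). What is specific here is a tilt whose normalizing constant involves the unsampled outcomes only through the total. For a bounded mean without covariates, exact intervals of Gaussian length are due to Romano and Wolf (2000), Austern and Mackey (2022) and Martinez-Taboada and Ramdas (2026). The last of these also aims a betting strategy at the Gaussian test; see also *Leave-One-Out Testing by Betting* (2026). Our variance estimator is a Stein kernel (Nourdin, Peccati and Reinert, 2010; Bellec and Zhang, 2021). Theorem 8 uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

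Section 2 gives the setup, Section 3 the interval, and Section 4 its theory. Section 5 verifies the eigenvalue condition, Section 6 treats fixed-size designs, and Section 7 concludes. Proofs are in the Appendix.

## 2 Basic Setup

### 2.1 Finite-population framework

The population $U=\{1,\dots,N\}$ has fixed outcomes in a known range, rescaled so that $y_i\in[0,1]$. The target is $T=\sum_{i\in U}y_i$. Until Section 6, the sample $A$ is a Poisson sample with independent indicators $I_i$ and inclusion probabilities $0<\pi_{\min}\le\pi_i\le\pi_{\max}<1$. The design may be informative.

A *learner* assigns to each training set $R\subseteq U$ a vector $\hat m(R)\in[0,1]^N$, computed from the frame and $y_R=(y_j)_{j\in R}$. Any internal random seed is held fixed.

For $B\subseteq U$, the random set $B[\rho]$ keeps each element of $B$ independently with probability $\rho$. For a function $G$ of sets, write $D_iG(B)=G(B\cup i)-G(B\setminus i)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

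### 2.2 The sample-split estimator

SREG assigns the units independently to $K\ge2$ folds and predicts each unit from the sampled units outside its fold. Put $\theta=1-1/K$. Averaging SREG over the fold labels gives

$$
\bar T=\sum_{i\in U}m_i(A)+\sum_{i\in A}\frac{r_i(A)}{\pi_i},\qquad m_i(B)=E\,\hat m_i(B[\theta]\setminus i),\qquad r_i=y_i-m_i .
$$

This estimator is design-unbiased. Its variance $\sigma^2$ is at most that of SREG, and it is our benchmark.

### 2.3 Diagnosing the failure without consistency

Identity (A.2) below gives

$$
\sigma^2=\sum_i\frac{1-\pi_i}{\pi_i}E\,r_i^2+\sum_{i\ne j}(1-\pi_i)(1-\pi_j)\,E(D_jr_i\,D_ir_j).
$$

A variance estimator built from cross-fitted residuals alone misses terms of the second kind.

**Remark 1 (Undercoverage).** Let the population consist of two-person households with a common binary outcome, and let $\pi_i=\pi$. Predict the partner's outcome if it is in the training set, and $1/2$ otherwise. With $c=(1-\pi)/\pi$, SREG has variance $N\{c(1-\theta\pi)+\theta(1-\pi)^2\}/4$. Its residual-based variance estimator has mean $Nc(1-\theta\pi)/4$. Households are independent, so the central limit theorem applies. For $\pi=1/2$ and $K=10$, the nominal 95% interval has limiting coverage of about 90%.

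## 3 Proposal: Inference by Tilted Deletion

### 3.1 Estimators for thinned samples

Fix a horizon $0<h\le\frac14\log(1/\theta)$. For $s\in[0,h]$, let $p_s$ be the Poisson design with probabilities $\pi_i^s=e^{-s}\pi_i$ and odds $\omega_i^s=\pi_i^s/(1-\pi_i^s)$. Write $E_s$ for expectation under $p_s$. Define

$$
m_i^s(B)=E\,\hat m_i(B[\theta e^s]\setminus i),\qquad r_i^s=y_i-m_i^s,
$$

$$
T_s(B)=\sum_{i\in U}m_i^s(B)+\sum_{i\in B}\frac{r_i^s(B)}{\pi_i^s},\qquad
V_s(B)=\sum_{i\in B}\frac{r_i^s(B)}{\omega_i^s}\,D_iT_s(B).
$$

Both statistics use only $y_B$. We have $T_0(A)=\bar T$, and we write $\hat V=V_0(A)$. Let $\sigma_s^2$ be the variance of $T_s$ under $p_s$. Direct subtraction gives

$$
T_s(B)-T=\sum_{i\in B}\frac{r_i^s(B)}{\omega_i^s}-\sum_{i\notin B}r_i^s(B).\tag{1}
$$

### 3.2 An exact identity

Take a tilt $\lambda$ with $|\lambda|\le\lambda_*:=h\pi_{\min}e^{-h}/2$. Start from $A_0^\lambda=A$. At time $s$, delete each remaining unit $i$ at rate

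$$
1+\frac{\lambda}{h}\,\frac{r_i^s(A_s^\lambda)}{\omega_i^s}\ \in\ [1/2,\,3/2].\tag{2}
$$

This process can be simulated from the sample. Put

$$
S_\lambda=\frac1h\int_0^hT_s(A_s^\lambda)\,ds,\qquad W_\lambda(t)=\exp\{\lambda(S_\lambda-t)\}.
$$

**Theorem 1 (Deletion identity).** *Let $L_s=\exp\big[(\lambda/h)\int_0^s\{T_u(A_u^\lambda)-T\}\,du\big]$. For every learner, population, $s\in[0,h]$ and function $g$,*

$$
E\{L_s\,g(A_s^\lambda)\}=E_s\,g .\tag{3}
$$

*In particular, $E\,W_\lambda(T)=1$.*

To interpret the identity, note that $T_s(A_s^\lambda)$ has drift $-\lambda V_s/h$ (Appendix A.2). If $V_s$ stays near $\sigma^2$, then $W_\lambda(t)$ is near the Gaussian likelihood ratio $\exp\{\lambda(\bar T-t)-\lambda^2\sigma^2/2\}$. The path supplies the variance term, including the covariance between folds.

### 3.3 The interval

Markov's inequality for a single pair of tilts leads to the multiplier $\sqrt{2\log(2/\alpha)}$. To reach the normal quantile, we use the function $g$ in (3) to weight each tilt according to where its path ends.

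Fix $0<\alpha'<\alpha<1$ and $\gamma=(1-\alpha'/\alpha)/2$. Let $z$ be the upper $\alpha'/2$ quantile of the standard normal density $\varphi$. Then $\psi(x)=\varphi(x)\mathbf 1\{|x|>z\}/\alpha'$ is a density. With $\tilde V=\max\{V_h(B),1\}$, define

$$
q_\lambda(B,t)=\tilde V^{1/2}\,\psi\!\left(\frac{T_h(B)+\lambda\tilde V-t}{\tilde V^{1/2}}\right).
$$

This integrates to one over $\lambda\in\mathbb R$.

Choose a mesh $\Delta>0$ and an independent uniform variable $\nu\in[0,1)$. Run one path for each $\lambda_j=(j+\nu)\Delta$ in $[-\lambda_*,\lambda_*]$. Also run paths with tilts $\pm\tau_k$ for each $\tau_k=2^k/\sqrt N$ in $[1/N,\lambda_*]$. Here $j$ and $k$ are integers. Set

$$
e(t)=(1-\gamma)\,\Delta\sum_jW_{\lambda_j}(t)\,q_{\lambda_j}(A_h^{\lambda_j},t)+\gamma\sum_k\frac{W_{\tau_k}(t)+W_{-\tau_k}(t)}{6(1+|k|)^2}.\tag{4}
$$

The proposed interval $\mathcal C$ is the convex hull of $\{t\in[0,N]:e(t)<1/\alpha\}$.

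## 4 Design-Based Theory

The letter $C$ denotes constants that depend only on $K,\pi_{\min},\pi_{\max}$, unless other fixed parameters are named. The first result assumes nothing about the learner.

**Theorem 2 (Coverage and length for every learner).** *For every $N$, population and learner,*

$$
P(T\in\mathcal C)\ge1-\alpha .
$$

*For $\delta\in(0,1)$, put $d=\max(4\sigma_h/\delta,\,1/\lambda_*)$. With probability at least $1-\delta$, every $t\in\mathcal C$ satisfies*

$$
|t-T|\le2d\,\log\frac{12\,\{2+|\log_2(d/\sqrt N)|\}^2}{\alpha\gamma}.\tag{5}
$$

*Moreover, $\sigma^2\le\sigma_h^2\le\sigma^2+ChN$.*

For the sharp constant, consider a sequence of populations, designs and learners satisfying the following conditions.

**(A1) Bounded weights.** $K$, $\pi_{\min}$ and $\pi_{\max}$ do not depend on $N$.

**(A2) Tuning.** $\alpha$ and $\alpha'$ are fixed, $h\to0$, $h\sqrt N\to\infty$ and $\Delta\sqrt N\to0$.

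**(W) Eigenvalue condition.** Let $o(R)=(\mathbf 1\{i\notin R\}\,\hat m_i(R))_{i\in U}$ be the vector of out-of-sample predictions. Let $\Lambda(B)$ be the largest eigenvalue of the covariance matrix of $o(B[\sqrt\theta])$. Then

$$
\bar\Lambda:=E\,\Lambda(A[\sqrt\theta])\quad\text{satisfies}\quad\bar\Lambda/N\to0 .
$$

Consistency requires the total variance of the predictions to be small compared with $N$. Condition (W) allows it to be of order $N$, provided that no single direction carries a fixed share of it. The quantity $\Lambda(B)$ is computable for $B\subseteq A$.

**Theorem 3 (Normality and variance estimation).** *For every learner, $E\hat V=\sigma^2$ and $\operatorname{Var}(\hat V)\le CN(1+\bar\Lambda)$. Under (A1), (W) and $\liminf\sigma^2/N>0$,*

$$
(\bar T-T)/\sigma\xrightarrow{d}N(0,1),\qquad \hat V/\sigma^2\xrightarrow{p}1 .
$$

**Theorem 4 (Exact intervals of Wald length).** *Assume (A1), (A2) and (W). For every $\epsilon>0$,*

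$$
P\Big(\mathcal C\subseteq\big[\bar T-z\sigma-\epsilon\sqrt N,\ \bar T+z\sigma+\epsilon\sqrt N\big]\Big)\to1 .
$$

**Remark 2 (Discussion).** Coverage is unconditional, and (W) affects only length. Since $\alpha'$ may be arbitrarily close to $\alpha$, the first-order cost of finite-sample validity is arbitrarily small. The benchmark $\sigma$ involves the learner only at the training fraction $\theta$, so its performance on much smaller samples is irrelevant.

**Remark 3 (Computation).** The choices $h=N^{-1/2}\log N$ and $\Delta=N^{-1/2}/\log N$ require $O(\log^2N)$ paths, each with $O(\sqrt N\log N)$ expected deletions. The coverage proof uses only that $m_i^s(B)$ lies in $[0,1]$ and does not depend on whether $i\in B$. Coverage therefore survives Monte Carlo approximation of the averages, with seeds drawn independently of the sample. The length results are proved for exact averages.

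## 5 Verification of the Eigenvalue Condition

### 5.1 Consistent learners

**Proposition 5.** *Assume (A1), and suppose $\sum_iE\{\hat m_i(A[\theta]\setminus i)-m_i^*\}^2=o(N)$ for a fixed $m^*\in[0,1]^N$. Then (W) holds, and $\bar T$ differs from the difference estimator based on $m^*$ by $o(\sqrt N)$ in $L^2$.*

For bounded predictions, the hypothesis is Assumption (A5) of Kwon, Yang and Kim. In their setting, $\mathcal C$ thus attains the oracle length.

### 5.2 High-dimensional regression

It suffices that changing slightly more than $\sqrt N$ training units has little effect.

**Proposition 6.** *Let $\mathcal G$ be a family of training sets. Suppose $\|\hat m(R)-\hat m(R')\|^2\le\delta^2N$ whenever $R,R'\in\mathcal G$ and $|R\triangle R'|\le\ell$. Then*

$$
\bar\Lambda/N\le C\big\{\delta^2+\ell/N+N/\ell^2+P(A[\theta]\notin\mathcal G)\big\}.
$$

This covers Remark 1. It also covers regression on an $N\times p$ matrix $X$ with rows $x_i^\top$. Let $\hat\beta(R)$ minimize

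$$
\tfrac12\sum_{i\in R}w_i(y_i-x_i^\top\beta)^2+\tfrac12\beta^\top\Omega\beta+\operatorname{pen}(\beta).
$$

Here the weights $w_i\ge0$ are bounded, $\Omega\succeq0$, and the penalty is convex; none depends on $R$. Let $\hat m(R)$ be $X\hat\beta(R)$ truncated to $[0,1]$.

**Corollary 7.** *Let $c>0$ be fixed and $a_N=o(N^{1/4})$. Condition (W) holds if, with probability tending to one for $R=A[\theta]$,*

$$
\sum_{i\in R}w_ix_ix_i^\top+\Omega\succeq cX^\top X\qquad\text{and}\qquad\max_{i\in U}|y_i-x_i^\top\hat\beta(R)|\le a_N .
$$

Neither sparsity nor a correct model is needed. For example, take ordinary least squares with independent pairs $(x_i,y_i)$, standard Gaussian $x_i$, $\pi_i=\pi$ and $\limsup p/(\theta\pi N)<1$. The extreme eigenvalues of the Gram matrices are of order $N$ with exponentially high probability, so the fitted coefficient vectors have bounded norm. Leave-one-out predictions are conditionally Gaussian, and in-sample residuals are no larger than leave-one-out residuals. Hence one may take $a_N=O(\sqrt{\log N})$.

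### 5.3 Arbitrary learners

Define the prediction error at training fraction $\rho$ by

$$
\mathcal R_\rho(\hat m,y)=\sum_i\frac{1-\pi_i}{\pi_i}\,E\{y_i-\hat m_i(A[\rho]\setminus i)\}^2 .
$$

**Theorem 8 (Condition (W) costs no accuracy).** *Assume (A1) and fix $0<\theta_0<\theta$. Let the outcomes lie in a finite set $\mathcal Y\subset[0,1]$ with $\log|\mathcal Y|=o(\sqrt N)$. There is a sequence $\epsilon_N\to0$ with the following property. For every learner $\hat m$ there is a random learner $\tilde m$, drawn independently of the sample from a law that does not depend on $y$, such that for all $y\in\mathcal Y^N$,*

$$
E\,\mathcal R_\theta(\tilde m,y)\le\mathcal R_{\theta_0}(\hat m,y)+\epsilon_NN,\qquad E\,\bar\Lambda(\tilde m,y)\le\epsilon_NN .
$$

Theorem 4 therefore applies to $\tilde m$, conditionally on its draw, along every sequence of such populations.

No analogous statement holds for consistency. In Remark 1, let the household outcomes be independent fair bits. A consistent learner must make nearly the same prediction whether or not the partner is observed. Its mean squared error is therefore at least $1/4-o(1)$, whereas the partner rule achieves $(1-\theta\pi)/4$.

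## 6 Fixed-Size Designs

Suppose the strata $U_1,\dots,U_G$ are sampled independently. Within $U_g$, a set $B$ of size $n_g$ has probability proportional to $\prod_{i\in B}\omega_i$. This includes simple random, stratified and rejective sampling. Normalize the odds so that $\sum_{i\in U_g}\omega_i/(1+\omega_i)=n_g$.

Let $A^\circ$ denote a Poisson sample with odds $(1-N^{-1/2}\log N)\,\omega_i$. Independently of $A$, draw counts $(n_g^\circ)$ with the law of $(|A^\circ\cap U_g|)$.

**Proposition 9.** *If $n_g^\circ\le n_g$ for all $g$, one can extract from $A$ a subsample with the law of $A^\circ$ given these counts. Apply Section 3 to this subsample, and report $[0,N]$ if some $n_g^\circ>n_g$. The coverage is at least $1-\alpha$ for every learner and population.*

*Suppose also that $G$ is fixed, $|U_g|\asymp N$, and the odds are bounded away from $0$ and $\infty$. Then the extraction succeeds with probability tending to one, and Theorem 4 holds with $\bar T$, $\sigma$ and (W) referring to $A^\circ$.*

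In the setting of Proposition 5, put $e_i=y_i-m_i^*$. Suppose $\sum_{i\in U_g}(1-\pi_i)e_i=o(N)$ in each stratum. By the variance approximation of Hájek (1964), this $\sigma^2$ then agrees up to $o(N)$ with the variance of the oracle estimator under the fixed-size design.

## 7 Concluding Remarks

Prediction consistency is not needed for the validity of an interval based on cross-fitting, nor for that interval to attain the Wald length. Tilted deletion gives validity for every learner, and an eigenvalue condition gives the length.

The results have limits. Without (W), the length bound (5) has a non-sharp constant and an iterated logarithm. Theorem 8 is an existence result, and it preserves prediction error but not necessarily $\sigma$. Whether the half-length $z\sigma$ is attainable for every learner is left open. For fixed-size designs, the benchmark is the variance under the approximating Poisson design. The procedure requires many refits, and we have not studied it numerically.

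## Appendix: Proofs

### A.1 Proof of Theorem 1

Put $\tau=\lambda/h$ and $\mu_s(B)=E[L_s\mathbf 1\{A_s^\lambda=B\}]$. Since $r_i^s(B\cup i)=r_i^s(B)$, the forward equation is

$$
\dot\mu_s(B)=\sum_{i\notin B}\mu_s(B\cup i)\Big(1+\frac{\tau r_i^s}{\omega_i^s}\Big)-\mu_s(B)\sum_{i\in B}\Big(1+\frac{\tau r_i^s}{\omega_i^s}\Big)+\tau\{T_s(B)-T\}\mu_s(B).
$$

Substitute $p_s$ for $\mu_s$ and use $p_s(B\cup i)=\omega_i^sp_s(B)$. By (1), the terms containing $\tau$ cancel. What remains is $p_s(B)(\sum_{i\notin B}\omega_i^s-|B|)$, which equals $\dot p_s(B)$. As $\mu_0=p_0$, uniqueness for finite linear systems gives $\mu_s=p_s$. ∎

### A.2 Moment bounds

Fix $s$, let $B\sim p_s$, and suppress $s$ from the notation. Put $\xi_i=I_i/\pi_i-1$ and $c_i=1/\omega_i$. Suppose that each $a_i(B)$ does not depend on $I_i$. Conditioning on the other indicators gives, for every $G$,

$$
E\Big[G\sum_i\xi_ia_i\Big]=E\sum_{i\in B}c_ia_iD_iG.\tag{A.1}
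$$

We have $D_i\sum_j\xi_ja_j=a_i/\pi_i+\sum_j\xi_jD_ia_j$. Two applications of (A.1) therefore give

$$
E\Big(\sum_i\xi_ia_i\Big)^2=E\Big[\sum_{i\in B}\frac{c_ia_i^2}{\pi_i}+\sum_{i,j\in B}c_ic_jD_ja_i\,D_ia_j\Big]\le CE\Big[\sum_{i\in B}a_i^2+\sum_{i,j\in B}(D_ja_i)^2\Big].\tag{A.2}
$$

For vector-valued $G$, write $G_\rho(B)=EG(B[\rho])$ and $D_J=\prod_{j\in J}D_j$. Parseval's identity for the thinning indicators reads

$$
\sum_{J\subseteq B}\Big(\frac{1-\rho}{\rho}\Big)^{|J|}\|D_JG_\rho(B)\|^2=E\|G(B[\rho])\|^2.\tag{A.3}
$$

All thinning fractions used below lie in $[\theta,\theta^{1/4}]$.

Put $f=r^s/\sqrt N$ and $F=(T_s-T)/\sqrt N=\sum_i\xi_if_i$. For $i,j,k\in B$, define $M_{ij}=D_jf_i(B)$ and $M_{ij}^k=D_kD_jf_i(B)$. These entries vanish when two indices coincide. We have $|f_i|\le N^{-1/2}$, and by (A.3),

$$
\|f\|^2+\|M\|^2+\sum_k\|M^k\|^2\le C.\tag{A.4}
$$

**Lemma A.** *Uniformly in $s\le h$, we have $E_sV_s=\sigma_s^2\le CN$ and $E_s\sum_{i\in B}(D_iT_s)^2\le CN$. Moreover,*

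$$
T_s(A_s^\lambda)=\bar T-\frac\lambda h\int_0^sV_u(A_u^\lambda)\,du+\mathcal M_s,\tag{A.5}
$$

*where $\mathcal M$ is a martingale started at zero. Its predictable variation grows at rate at most $\frac32\sum_{i\in A_s^\lambda}(D_iT_s)^2$. The variance $\sigma_s^2$ is nondecreasing, and $\sigma_s^2\le\sigma^2+CsN$.*

*Proof.* The first claim follows from (A.1), (A.2) and (A.4). For the second, apply (A.2) to the sum in $D_iF=f_i/\pi_i+\sum_j\xi_jD_if_j$. The resulting integrand does not depend on $I_i$, so a factor $I_i/\pi_i$ may be inserted. Sum over $i$ and use (A.4).

Next, $T_s(B)=ET^*(B[\theta e^s])$, where

$$
T^*(R)=\sum_{i\in U}\hat m_i(R\setminus i)+\sum_{i\in R}\frac{y_i-\hat m_i(R\setminus i)}{\theta\pi_i}.
$$

Differentiating in the retention probabilities gives $\partial_sT_s(B)=\sum_{i\in B}D_iT_s(B)$. This cancels the contribution of the constant 1 in (2), and Dynkin's formula gives (A.5). For $\lambda=0$, the set $A_s^0$ has law $p_s$. Hence $\sigma_s^2=\sigma^2+\int_0^sE_u\sum_{i\in B}(D_iT_u)^2\,du$. ∎

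**Lemma B.** *Let $\rho=\sqrt\theta e^s$ and $\kappa=\kappa(B)=\{1+E\Lambda(B[\rho])\}/N$. For all $v\in\mathbb R^B$,*

$$
\|Mv\|^2+\Big\|\sum_kv_kM^k\Big\|^2\le C\kappa\|v\|^2.\tag{A.6}
$$

*Proof.* Put $g_i(B')=E\hat m_i(B'[\sqrt\theta]\setminus i)$ and $O(B')=E\,o(B'[\sqrt\theta])$. Then $m^s=g_\rho$ and

$$
O_i(B')=(1-\sqrt\theta\,\mathbf 1\{i\in B'\})\,g_i(B').
$$

Apply (A.3) to linear functionals of $o$. This shows that the matrix $(D_kO_i)_{i\in U,\,k\in B'}$ has squared operator norm at most $C\Lambda(B')$. The matrix $(D_kg_i)$ arises from it by removing the diagonal, whose entries are bounded by one, and rescaling rows by bounded factors. Hence $Y(B')=\sum_{k\in B'}v_kD_kg(B')$ satisfies

$$
\|Y(B')\|^2\le C\{1+\Lambda(B')\}\|v\|^2\qquad(B'\subseteq B).
$$

Averaging gives $Y_\rho(B')=\sum_{k\in B'}v_kD_km^s(B')$. For $j\in B$, it follows that

$$
D_jY_\rho(B)=v_jD_jm^s(B)+\sum_{k\in B}v_kD_jD_km^s(B).
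$$

By (A.3), $\|Y_\rho(B)\|^2+\sum_{j\in B}\|D_jY_\rho(B)\|^2\le CN\kappa\|v\|^2$. The first term bounds $\|Mv\|^2$. With coordinate vectors $v$, it also gives $\|D_jm^s(B)\|^2\le CN\kappa$. Subtracting $v_jD_jm^s$ from each $D_jY_\rho$ proves the remaining bound. ∎

**Lemma C.** *Uniformly in $s\le h$, the variance of $V_s$ under $p_s$ is at most $CN(1+\bar\Lambda)$.*

*Proof.* Under $p_s$, the set $B[\rho]$ has the law of $A[\sqrt\theta]$. Thus $E\kappa=(1+\bar\Lambda)/N$. Also $\kappa\ge1/N$. By (A.6), every row of $M$, every column of $M$ and every $M^k$ has squared norm at most $C\kappa$.

Using $f_i(B)=f_i(B\setminus j)+I_jD_jf_i$ and $\xi_jI_j=c_jI_j$, write $V_s/N=\Gamma_1+\Gamma_2+\Gamma_3$, where

$$
\Gamma_1=\sum_{i\in B}\frac{c_if_i^2}{\pi_i},\qquad\Gamma_2=\sum_{i,j\in B}c_ic_jM_{ij}M_{ji},\qquad\Gamma_3=\sum_{j\in U}\xi_ja_j .
$$

Here $a_j=\sum_{i\in B}c_if_i(B\setminus j)D_if_j$, which does not depend on $I_j$. In what follows all indices range over $B$. We have

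$$
D_k\Gamma_1=\frac{c_kf_k^2}{\pi_k}+\sum_i\frac{c_i}{\pi_i}(2f_iM_{ik}-M_{ik}^2),
$$

$$
D_k\Gamma_2=2c_k\sum_jc_jM_{kj}M_{jk}+\sum_{i,j}c_ic_j(2M^k_{ij}M_{ji}-M^k_{ij}M^k_{ji}).
$$

Each of these six terms has sum of squares over $k$ at most $C\kappa$. For the term in $f_k^2$, use $|f_k|\le N^{-1/2}$. For the terms in $f_iM_{ik}$ and $M_{ij}^kM_{ji}$, use the adjoint form of (A.6). For the other three, use Cauchy–Schwarz, bound one squared norm by $C\kappa$, and sum the other by (A.4). The Efron–Stein inequality $\operatorname{Var}G\le E\sum_{k\in B}(D_kG)^2$ now gives $\operatorname{Var}\Gamma_1+\operatorname{Var}\Gamma_2\le CE\kappa$.

For $j\in B$ we have $a_j=\sum_ic_i(f_i-M_{ij})M_{ji}$, and the same arguments give $\sum_ja_j^2\le C\kappa$. For $k\ne j$,

$$
D_ka_j=c_kf_k(B\setminus j)M_{jk}+\sum_ic_i(f_i-M_{ij})M_{ji}^k+\sum_ic_i(M_{ik}-M_{ij}^k)(M_{ji}-M_{ji}^k).
$$

Expand, and sum the squares of each term over $(j,k)$:

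- The first term contributes at most $C/N$.
- The term $\sum_ic_if_iM^k_{ji}=(\sum_ic_if_iM^i)_{jk}$ contributes at most $C\kappa$, by (A.6).
- The term $(M\operatorname{diag}(c)M)_{jk}$ contributes at most $C\|M\|_{\rm op}^2\|M\|^2\le C\kappa$.
- Each of the four remaining terms is an inner product over $i$. One factor has squared norm at most $C\kappa$. The other is a three-index array whose total sum of squares is at most $C$.

By (A.2), $E\Gamma_3^2\le CE\kappa$. ∎

### A.3 Proof of Theorem 2

Averaging over $\nu$ turns $\Delta\sum_j$ in (4) into an integral over $[-\lambda_*,\lambda_*]$. By (3), its expectation at $t=T$ is $E_h\int_{-\lambda_*}^{\lambda_*}q_\lambda(B,T)\,d\lambda\le1$. Also $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$. Thus $Ee(T)\le1$, and Markov's inequality gives the coverage.

Since $\dot L_s=(\lambda/h)(T_s-T)L_s$, identity (3) and Lemma A give

$$
E|L_h-1|\le\frac{|\lambda|}h\int_0^hE_s|T_s-T|\,ds\le|\lambda|\sigma_h .
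$$

Take $k=\lfloor\log_2(\sqrt N/d)\rfloor$, so that $1/(2d)<\tau_k\le1/d$. If $\tau_k<1/N$, then (5) is trivial. Otherwise, with probability at least $1-4\tau_k\sigma_h\ge1-\delta$, both $W_{\pm\tau_k}(T)$ are at least $1/2$. On this event,

$$
e(t)\ge\frac{\gamma\,e^{\tau_k|t-T|}}{12(1+|k|)^2},
$$

which gives (5). The last claim is in Lemma A. ∎

### A.4 Proof of Theorem 3

The statements about $\hat V$ follow from Lemmas A and C. Put $Z=(\bar T-T)/\sigma$, and let $|g'|\le1$ and $|g''|\le2$. By (A.1) and Taylor's formula,

$$
\big|E\{Zg(Z)\}-E\{g'(Z)\hat V/\sigma^2\}\big|\le C\sigma^{-3}E\sum_{i\in A}(D_iT_0)^2\le CN/\sigma^3 .
$$

By Stein's lemma, the Wasserstein distance from $Z$ to $N(0,1)$ is at most $E|\hat V/\sigma^2-1|+CN/\sigma^3$. This tends to zero. ∎

### A.5 Proof of Theorem 4

By passing to subsequences, assume that $\sigma^2/N$ converges. If the limit is zero, then $d=o(\sqrt N)$ in Theorem 2 for each fixed $\delta$. The claim then follows from (5) and Chebyshev's inequality. So assume the limit is positive.

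*Step 1: the paths are asymptotically linear.* Fix $b$. We show that, uniformly over $|\lambda|\le b/\sqrt N$,

$$
\sup_{s\le h}\big|T_s(A_s^\lambda)-\bar T+\lambda\sigma^2s/h\big|=o_p(\sqrt N),\qquad V_h(A_h^\lambda)=\sigma^2+o_p(N).\tag{A.7}
$$

Uniformity means that the exceedance probabilities tend to zero uniformly in $\lambda$. These tilts are admissible for large $N$, by (A2). Lemmas A and C give $\sup_sE_s|V_s-\sigma^2|=o(N)$.

Fix $a$, and let $\zeta$ be the minimum of $h$ and the first time that $|T_s(A_s^\lambda)-T|>a\sqrt N$. For $s\le\zeta$ we have $L_s\ge e^{-ab}$. Thus (3) gives, for $g\ge0$,

$$
E[\mathbf 1\{s\le\zeta\}\,g(A_s^\lambda)]\le e^{ab}E_sg.\tag{A.8}
$$

It follows that $(|\lambda|/h)\,E\int_0^\zeta|V_s-\sigma^2|\,ds=o(\sqrt N)$. By Doob's inequality, also $E\sup_{s\le\zeta}\mathcal M_s^2\le Ce^{ab}hN=o(N)$. By (A.5), the first part of (A.7) holds on $[0,\zeta]$, including the endpoint.

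If $\zeta<h$, then $|T_\zeta(A_\zeta^\lambda)-T|\ge a\sqrt N$. Outside an event of vanishing probability, this forces $|\bar T-T|\ge(a-Cb-1)\sqrt N$. By Chebyshev's inequality, $\limsup_N\sup_\lambda P(\zeta<h)\to0$ as $a\to\infty$. This proves the first part of (A.7). The second follows from (A.8) at $s=h$.

*Step 2: distant values are rejected.* Write $x=(\bar T-t)/\sigma$. By (A.7), $S_\lambda=\bar T-\lambda\sigma^2/2+o_p(\sqrt N)$. With probability tending to one, the term $k=0$ in (4) is then at least $(\gamma/6)\exp(|x|\sigma/\sqrt N-C)$ for all $t$. So there is a constant $x_0$ such that $e(t)\ge1/\alpha$ whenever $|x|>x_0$.

*Step 3: the remaining values.* Fix $\eta>0$ and consider $z+\eta\le|x|\le x_0$. Put $w_j=\lambda_j\sigma$, and fix $w_0$ and $\delta>0$. Call an index with $|w_j|\le w_0$ *good* if its path satisfies

$$
|S_{\lambda_j}-\bar T+w_j\sigma/2|\le\delta\sigma,\qquad|T_h-\bar T+w_j\sigma|\le\delta\sigma,\qquad|\tilde V/\sigma^2-1|\le\delta .
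$$

By (A.7) and Markov's inequality, $\Delta\sigma$ times the number of other indices with $|w_j|\le w_0$ tends to zero in probability.

For a good index, the argument of $\psi$ is $x+O(\delta)$, and $\log W_{\lambda_j}(t)=w_jx-w_j^2/2+O(\delta)$. The implied constants depend only on $x_0$ and $w_0$. For small $\delta$, the argument of $\psi$ exceeds $z$ in absolute value. Now $e^{wx-w^2/2}\varphi(x)=\varphi(w-x)$ and $\Delta\sigma\to0$. Hence, uniformly over this range of $x$,

$$
e(t)\ge\frac{1-\gamma}{\alpha'}\,\{1-O(\delta)\}\Big\{\int_{-w_0}^{w_0}\varphi(w-x)\,dw-o_p(1)\Big\}.
$$

We have $(1-\gamma)/\alpha'>1/\alpha$. Choose $w_0$ large and then $\delta$ small. With probability tending to one, every $t$ with $|x|\ge z+\eta$ is rejected. As $\eta$ is arbitrary, the theorem follows. ∎

### A.6 Proofs of Propositions 5 and 6 and Corollary 7

*Proposition 5.* Write $o(R)$ as $(\mathbf 1\{i\notin R\}m_i^*)_i$ plus a remainder. Under thinning, the first vector has independent coordinates with variances at most $1/4$. The remainder has expected squared norm $o(N)$. Thus $\bar\Lambda\le1/2+o(N)$. For the second claim, apply (A.2) and (A.3) to $a_i=m_i^*-m_i$. ∎

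*Proposition 6.* Fix $B$, let $R=B[\sqrt\theta]$, and put $u=P(R\notin\mathcal G)$. If $u>1/4$, use $\Lambda(B)\le N\le4Nu$.

Otherwise, fix a unit vector $v$ and let $g_0$ be a median of $G(R)=v^\top o(R)$. Each of $\mathcal G\cap\{G\le g_0\}$ and $\mathcal G\cap\{G\ge g_0\}$ has probability at least $1/4$. By Efron–Stein, the Hamming distance from $R$ to either family has variance at most $N/4$. This distance vanishes with probability at least $1/4$, so its second moment is at most $5N/4$.

Outside an event of probability $u+5N/(2\ell^2)$, the set $R$ therefore lies in $\mathcal G$ and within distance $\ell$ of both families. In that case $|G(R)-g_0|\le\delta\sqrt N+\sqrt\ell$. In all cases $|G-g_0|\le2\sqrt N$. These bounds control $\operatorname{Var}G$ uniformly in $v$. Average over $B=A[\sqrt\theta]$. ∎

*Corollary 7.* Let $\mathcal G$ consist of the sets satisfying both conditions. For $R,R'\in\mathcal G$, put $v=\hat\beta(R)-\hat\beta(R')$. The optimality conditions and the monotonicity of the subdifferential of the penalty give

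$$
c\|Xv\|^2\le\sum_{i\in R\triangle R'}w_i\,|y_i-x_i^\top\hat\beta(R)|\,|x_i^\top v|\le(\max_iw_i)\,a_N|R\triangle R'|^{1/2}\|Xv\| .
$$

Truncation is a contraction. Apply Proposition 6 with $\ell/\sqrt N\to\infty$ and $\ell(1+a_N^2)=o(N)$. ∎

### A.7 Proof of Theorem 8

Choose an integer $\ell$ with $\ell/\sqrt N\to\infty$ and $b:=\ell\log\{(N+1)|\mathcal Y|\}=o(N)$. Put $\delta=(b/N)^{1/8}$, $J=\lceil\sqrt{N/b}\,\rceil$ and $t_j=\theta_0+j(\theta-\theta_0)/J$. Constants may depend on $\theta_0$.

*Step 1: a Bayes learner.* Let $y$ have an arbitrary prior on $\mathcal Y^N$, and put $\mu(B)=E(y\mid y_B)$. Draw $j$ uniformly from $\{0,\dots,J-1\}$, draw $Q=U[t_j/\theta]$, and set $\tilde m(R)=\mu(R\cap Q)$.

The Bayes error $v_i(t)=E\{y_i-\mu_i(A[t]\setminus i)\}^2$ is nonincreasing in $t$. At $t=\theta_0$ it is at most the error of $\hat m$. Thus the prior mean of $\mathcal R_\theta(\tilde m,y)-\mathcal R_{\theta_0}(\hat m,y)$ is nonpositive.

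*Step 2: short side information is nearly useless.* Given $j$, let $B=A[t_j]$ and $\mathcal F=\sigma(B,y_B)$. Let $Z$ be any variable, jointly distributed with $(y,B)$, that takes at most $e^b$ values given $B$. We claim that, on average over $j$,

$$
E\|E(y\mid\mathcal F,Z)-\mu(B)\|^2\le C\sqrt{bN}.\tag{A.9}
$$

Let $H=U[\varepsilon]$ be independent of everything else, with $\varepsilon=\pi_{\min}(\theta-\theta_0)/J$. Let $\mathcal F_i$ add to $\mathcal F$ the units of $H$ with index below $i$, together with their outcomes. Coordinate $i$ contributes to (A.9) at most

$$
E\{E(y_i\mid\mathcal F_i)-\mu_i(B)\}^2+E\{E(y_i\mid\mathcal F_i,Z)-E(y_i\mid\mathcal F_i)\}^2 .
$$

The first integrand vanishes when $i\in B$. Since $B\cup H$ can be coupled inside $A[t_{j+1}]$, the first term is at most $v_i(t_j)-v_i(t_{j+1})$. Its average over $j$ is at most $1/J$.

By Pinsker's inequality, the second term is at most half the conditional mutual information $I(y_i;Z\mid\mathcal F_i)$. The chain rule gives

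$$
\varepsilon\sum_iI(y_i;Z\mid\mathcal F_i)=I(y_H;Z\mid\mathcal F,H)\le b .
$$

The total is at most $N/J+b/(2\varepsilon)$, which proves (A.9).

*Step 3: stability.* Fix $(y,j)$, and let $p$ be the law of $A[t_j]$. Call a pair $(B,B')$ *discordant* if $|B\triangle B'|\le\ell$ and $\|\mu(B)-\mu(B')\|^2>\delta^2N$.

Consider symmetric nonnegative weights on discordant pairs whose row sums are at most $p$, and choose one of maximal total mass. Let $\mathcal G$ contain the sets $B$ whose row sum is strictly below $p(B)$. By maximality, $\mathcal G$ contains no discordant pair. Also, $p(\mathcal G^c)$ is at most the total mass.

Put the remaining mass on the diagonal. This gives an exchangeable pair $(B,B')$ with marginals $p$ for every $y$. In particular, $B$ is independent of $y$. Take $Z=(B',y_{B'\setminus B})$, which has at most $e^b$ values given $B$. The field $\sigma(\mathcal F,Z)=\sigma(B,B',y_{B\cup B'})$ is symmetric in the two sets, so (A.9) applies to both. Hence

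$$
E\|\mu(B)-\mu(B')\|^2\le C\sqrt{bN},\qquad\text{and so}\qquad E\,p(\mathcal G^c)\le\frac{C\sqrt{bN}}{\delta^2N}=C\delta^2 .
$$

Apply Proposition 6 to the family $\{R:R\cap Q\in\mathcal G\}$. The mean of $\bar\Lambda(\tilde m,y)/N$ is at most $\eta:=C(\delta^2+\ell/N+N/\ell^2)$. This tends to zero and does not depend on the prior.

*Step 4: removing the prior.* Consider the bounded loss

$$
N^{-1}\{\mathcal R_\theta(\tilde m,y)-\mathcal R_{\theta_0}(\hat m,y)+\eta^{-1/2}\bar\Lambda(\tilde m,y)\}.
$$

For every prior, some random learner has mean loss at most $\sqrt\eta$. The set $\mathcal Y^N$ is finite, and random learners form a convex set. By the minimax theorem, one random learner has expected loss at most $2\sqrt\eta$ for every $y$.

Since $\bar\Lambda\ge0$, this gives the first bound. Since $\mathcal R_\theta\ge0$ and $\mathcal R_{\theta_0}\le CN$, it also gives $E\bar\Lambda\le C\sqrt\eta\,N$. ∎

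### A.8 Proof of Proposition 9

A rejective sample in one stratum can be drawn by passing through the units in order. When $k$ units are still needed, select unit $i$ with probability

$$
q_i(k)=\frac{\omega_i\mathsf e_{k-1}}{\omega_i\mathsf e_{k-1}+\mathsf e_k},
$$

where $\mathsf e_k$ is the $k$th elementary symmetric polynomial in the odds of the later units. By Newton's inequalities, $q_i(k)$ is nondecreasing in $k$. Runs with sizes $n_g^\circ\le n_g$ and common uniform variables are therefore nested. Given the larger sample, the smaller one is generated by keeping each selected unit with probability $q_i(k)/q_i(k')$. Here $k\le k'$ are the numbers still needed in the two runs.

The subsample is rejective with size $n_g^\circ$, which is the law of $A^\circ\cap U_g$ given its size. The interval $[0,N]$ always covers, so Theorem 2 gives the coverage claim.

Under the additional conditions, $n_g-En_g^\circ$ is at least a constant multiple of $\sqrt N\log N$. Hoeffding's inequality gives $P(n_g^\circ>n_g)\to0$. The procedure thus coincides, with probability tending to one, with the one applied to $A^\circ$. ∎
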